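# Approximation schemes for min-max regret versions of polynomial problems with small facet coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten proved that the min-max version of a 0-1 problem has a fully polynomial-time approximation scheme (fptas) exactly when it is solvable in time polynomial in the instance size and the largest cost. For the min-max regret version they require more: an algorithm polynomial in a bound on the optimal regret. We show that the weaker hypothesis suffices for every polynomial-time solvable problem whose associated polyhedron has a linear description with polynomially bounded integer coefficients. For such problems, and any number of scenarios, the regret version has an fptas if and only if the min-max version has one. Under the Exponential Time Hypothesis, the equivalence fails if the polynomial bound is relaxed to any efficiently computable bound $m^{\omega(1)}$, where $m$ is the number of variables.

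For a constant number of scenarios, we obtain an fptas for min-max regret arborescence, and randomized fptas's for min-max regret perfect matching in general graphs and linear matroid parity over a fixed finite field. We also speed up the general min-max and max-min scheme, with no polyhedral assumption.

**Keywords:** min-max, min-max regret, approximation, fptas, facets, perfect matching, matroid parity.

## 1 Introduction

When the costs of a combinatorial optimization problem are uncertain, a common model lists $k$ possible cost vectors, called *scenarios* [13]. The min-max criterion judges a solution by its worst cost. The min-max regret criterion judges it by its largest distance from the optimum of a scenario. The second criterion is more delicate to approximate, because the optimal regret can be exponentially smaller than the costs.

General approximation schemes for both criteria were given by Aissi, Bazgan and Vanderpooten [2]. By their Theorem 1, the min-max (or max-min) version has an fptas if and only if it is solvable in time polynomial in the size of the instance and the largest coefficient $c_{max}$. Their Theorem 2, on the regret version of a polynomial problem, replaces $c_{max}$ by an upper bound on the optimal regret that is within a factor $k$ of it. Such an algorithm has to cope with exponentially large costs, and it must be designed anew for each problem. The authors show with the knapsack problem that polynomiality in $c_{max}$ is not enough in general. That example, however, is already *NP*-hard with one scenario.

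Other general results do not close the gap between the two theorems. The approximate Pareto sets of Papadimitriou and Yannakakis [18] have an error proportional to the costs. Büsing et al. [5] relate these sets to solutions close to the ideal point, but their objective adds the norm of that point to the distance from it. The reduction of [1] from regret to min-max creates negative coefficients that may be exponentially large. Regret schemes have accordingly been given problem by problem, notably for shortest path, spanning tree, selection and planar matching [1, 2, 6].

In this paper we improve both theorems of [2].

- For polynomial problems with *small facets* (Definition 1), the hypothesis of the first theorem already gives the conclusion of the second (Theorem 2). This class contains shortest path, spanning tree, arborescence, perfect matching and matroid intersection. For constant $k$, one can even approximate the whole Pareto set of regret vectors (Corollary 1).
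- The polynomial bound on the facet coefficients is best possible under the Exponential Time Hypothesis (Theorem 3).
- For min-max and max-min versions, with no further assumption, the number of calls to the exact algorithm can be made independent of $c_{max}$ and $\varepsilon$. Only one call needs full precision (Theorem 1).

The existence of an fptas for min-max (regret) perfect matching in general graphs is left open in [2]. For constant $k$, a randomized fptas for the min-max version follows from [18], and we obtain one for the regret version. We do not settle the deterministic question. We show that, for either version, it is equivalent to the polynomial solvability of EXACT MATCHING.

Section 2 gives the definitions, Section 3 the general schemes, and Section 4 the applications. The appendices contain a result quoted from [12] and the proof of Theorem 3.

## 2 Preliminaries

As in [2], $\mathcal C$ is the class of problems $\min$ (or $\max$) $\{c\cdot x: x\in X\}$, where $\emptyset\ne X\subseteq\{0,1\}^m$ and $c\in\mathbb N^m$ is arbitrary. The *size* of a solution is its number of ones. We let $t$, with $1\le t\le m$, be a known upper bound on the size of feasible solutions.

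### 2.1 Min-max, max-min and min-max regret versions

For $h\in\mathbb Q^m$, let $val^*(h)$ be the optimal value of $h\cdot x$ over $X$, and put
$$R_h(x)=|h\cdot x-val^*(h)|.$$
Given scenarios $c^1,\dots,c^k\in\mathbb N^m$, write $val(x,s)=c^s\cdot x$, $val^*_s=val^*(c^s)$, $R(x,s)=R_{c^s}(x)$ and $R_{max}(x)=\max_sR(x,s)$.

For a minimization problem $\mathcal P$, MIN-MAX $\mathcal P$ minimizes $\max_s val(x,s)$. For a maximization problem, MAX-MIN $\mathcal P$ maximizes $\min_s val(x,s)$, and "MIN-MAX $\mathcal P$" in our statements is to be read as MAX-MIN $\mathcal P$. In both cases MIN-MAX REGRET $\mathcal P$ minimizes $R_{max}(x)$. Unless stated otherwise, $k$ may be fixed or part of the input, with the same convention throughout a statement.

We use two auxiliary problems. Each asks for a solution, or for a report that none exists.

- BUDGET $\mathcal P$: given integers $B_s$, find $x\in X$ with $val(x,s)\le B_s$ for all $s$ (with $\ge$ for maximization).
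- EXACT $\mathcal P$: given $w\in\mathbb N^m$ and an integer $v$, find $x\in X$ with $w\cdot x=v$.

### 2.2 Approximation

For an instance $I$, let $opt(I)$ be its optimal value, $c_{max}$ its largest objective coefficient, and $|I|$ the length of the description of $X$ plus $mk$. We call an algorithm *pseudo-polynomial* if its time is polynomial in $|I|$ and $c_{max}$.

An *fptas* returns, for $0<\varepsilon\le1$, a solution within a factor $1+\varepsilon$ of the optimum, in time polynomial in the encoding length and $1/\varepsilon$. A *randomized fptas* does so with probability at least $3/4$.

We often use the following rounding estimate. Let $h\ge0$, $\delta>0$ and $\bar h=\lfloor h/\delta\rfloor$. Then $0\le h\cdot x-\delta\bar h\cdot x\le t\delta$ on $X$, so $0\le val^*(h)-\delta\, val^*(\bar h)\le t\delta$ as well. Hence
$$|R_h(x)-\delta R_{\bar h}(x)|\le t\delta\qquad\text{for all }x\in X.\tag{1}$$

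### 2.3 Linear descriptions

A *$\Delta$-description* of a polyhedron is a system of linear inequalities defining it whose left-hand coefficients are integers of absolute value at most $\Delta$.

**Definition 1** *A problem $\mathcal P\in\mathcal C$ has* small facets *if, for some bound $\Delta\ge 1$ polynomial in $m$ and in the length of the description of $X$, all its instances satisfy (a), or all satisfy (b):*

*(a) the polyhedron $Q=\mathrm{conv}(X)+\mathbb R^m_+$ (for maximization, $Q=\mathrm{conv}(X)-\mathbb R^m_+$) has a $\Delta$-description;*

*(b) all solutions have the same size, and $Q=\mathrm{conv}(X)$ has a $\Delta$-description.*

The description may have exponentially many inequalities, and our algorithms need not know it. With $\Delta=1$, shortest path satisfies (a), while spanning trees, arborescences, perfect matchings and common bases of two matroids satisfy (b); see [19].

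**Proposition 1 ([10, Theorems 6.4.9 and 6.5.14])** *Let $Q\subseteq\mathbb R^m$ be a non-empty rational polyhedron, given by a linear optimization oracle and a bound on the encoding length of its vertices and extreme rays. Let $c$ be a rational vector whose minimum over $Q$ is finite. One can compute in oracle-polynomial time the affine hull $\mathrm{aff}(Q)$, at most $m$ facet-defining inequalities $\alpha_j\cdot x\ge\beta_j$, and rationals $y_j\ge0$ such that*
$$c\cdot x-\min_{z\in Q}c\cdot z=\sum_j y_j(\alpha_j\cdot x-\beta_j)\qquad\text{for all }x\in\mathrm{aff}(Q).$$

## 3 General approximation schemes

We first improve the scheme for min-max and max-min versions. We then show that its hypothesis is also enough for regret versions of polynomial problems with small facets.

### 3.1 Min-max and max-min

Given an exact algorithm with time $r(|I|,c_{max})$, the scheme of [2, Theorem 1] takes time $O\big(\log\frac{\log(m\,c_{max})}{\log(1+\varepsilon)}\; r(|I|,t/\varepsilon)\big)$. To improve it we adapt two devices from restricted shortest paths: the bottleneck search of Lorenz and Raz [14], and the coarse tests of Ergun, Sinha and Zhang [8].

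**Theorem 1** *Let $\mathcal P\in\mathcal C$. Suppose that* MIN-MAX $\mathcal P$ *is solvable in time $r(|I|,c_{max})$, where $r$ is a polynomial with non-negative coefficients. Then it has an fptas whose calls to this algorithm take total time*
$$O\big(\log(mk)\,r(|I|,1)+r(|I|,t/\varepsilon)\big),$$
*and which performs $O(mk\log(mk))$ further arithmetic operations.*

**Proof:** Let $F$ be the min-max or max-min objective of $I$. For $\delta>0$ and an integer $W\ge1$, let $I(\delta,W)$ have coefficients $\min\{\lfloor c_i^s/\delta\rfloor,W\}$. Denote its objective by $F'$, its optimal value by $\omega$, and an optimal solution by $x'$. We claim that
$$opt(I)\ge\delta\omega,\qquad\text{and if }\omega<W\text{ then }\ opt(I),\,F(x')\in[\delta\omega,\ \delta(\omega+t)].\tag{2}$$
The lower bounds follow from $F\ge\delta F'$. If $x$ has value below $W$ in a scenario of $I(\delta,W)$, then none of the coefficients it uses in that scenario was capped. So $F'(x)<W$ implies $F(x)\le\delta(F'(x)+t)$. Applying this to $x'$ in the min-max case, and to every $x$ in the max-min case, proves (2).

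*Phase 1.* Let $\theta_1<\dots<\theta_q$ be the distinct positive coefficients, and let $\theta_0=0$. We may assume $q\ge1$. The optimal value of $I(\theta_j,1)$ is non-increasing in $j$. Find by binary search the largest $j$ for which it is positive, taking $j=0$ if there is none. Then
$$\theta_j\le opt(I)\le t\theta_j.$$
The lower bound follows from (2). The upper bound is clear if $j=q$. Otherwise $I(\theta_{j+1},1)$ has optimal value $0$, and in that instance $F'(x)=0$ implies $F(x)\le t\theta_j$; we conclude as for (2). If $j=0$, the solution found for $I(\theta_1,1)$ is optimal and we stop.

*Phase 2.* We maintain $L\le opt(I)\le2^pL$, starting from $L=\theta_j$ and $p=\lceil\log_2t\rceil$. While $p\ge6$, set
$$d=\lfloor p/3\rfloor,\qquad W=\lceil t/2^d\rceil,\qquad\delta=2^dL/W,$$
and solve $I(\delta,W)$.

- If $\omega\ge W$, then $opt(I)\ge2^dL$. Replace $(L,p)$ by $(2^dL,p-d)$.
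- Otherwise $opt(I)\le\delta(W+t)\le2^{2d+1}L$. Replace $p$ by $2d+1$.

In both cases $p$ strictly decreases. So there are $O(\log t)$ calls, and their values of $W$ sum to at most $\sum_{p\le\lceil\log_2t\rceil}(t2^{-\lfloor p/3\rfloor}+1)=O(t)$. Since $r$ has non-negative coefficients, these calls take time $O(r(|I|,1)\log t+r(|I|,t))$.

*Phase 3.* Now $L\le opt(I)\le32L$. Solve $I(\delta,W)$ with $\delta=\varepsilon L/(2t)$ and $W=\lfloor64t/\varepsilon\rfloor+1$. Then $\omega\le opt(I)/\delta<W$, and (2) gives $|F(x')-opt(I)|\le\frac\varepsilon2opt(I)$. Since $(1-\varepsilon/2)^{-1}\le1+\varepsilon$, the solution $x'$ is as required.

Finally, sorting the coefficients and building the $O(\log(mk))$ instances takes $O(mk\log(mk))$ operations. □

### 3.2 Min-max regret

For a min-max version, a very large coefficient can simply be capped. For a regret version this fails, since good solutions may use large coefficients. We cap the multipliers of an optimal dual solution instead. Straszak and Vishnoi [20] used a similar capping to bound dual solutions of maximum entropy programs.

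**Proposition 2** *Let $\mathcal P$ be polynomial-time solvable with small facets. Given $c\in\mathbb N^m$ and a rational $T>0$, one can compute in polynomial time $h\in\mathbb Q^m$ such that $0\le h_i\le2m\Delta T$ for all $i$, and*
$$\min\{R_h(x),T\}=\min\{R_c(x),T\}\qquad\text{for all }x\in X.\tag{3}$$

**Proof:** Suppose that $\mathcal P$ is a minimization problem. We can optimize any linear function over $Q$ in polynomial time. In case (a), a negative coefficient makes the minimum unbounded. In case (b), we may add a constant to all coefficients. Proposition 1 therefore gives
$$R_c(x)=\sum_jy_j\sigma_j(x)\quad(x\in X),\qquad\text{where }\sigma_j(x)=\alpha_j\cdot x-\beta_j.$$

We first normalize the $\sigma_j$. Let $\mathcal N$ be the space of linear functions that are constant on $Q$. By linear programming, replace $\alpha_j$ by a vector of least $\ell_\infty$-norm in $\alpha_j+\mathcal N$, and adjust $\beta_j$ so that $\sigma_j$ is unchanged on $Q$. This norm is positive, because $\sigma_j$ is not constant on $Q$. Rescale $\sigma_j$ and $y_j$ so that the norm is $1$.

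A $\Delta$-description of $Q$ contains an inequality $a\cdot x\ge b$ defining the same facet as $\sigma_j$. Thus $a\cdot x-b=\lambda\sigma_j(x)$ on $\mathrm{aff}(Q)$ for some $\lambda>0$. Since $a/\lambda\in\alpha_j+\mathcal N$, we have $\lambda\le\|a\|_\infty\le\Delta$. The facet contains a point of $X$, so $b$ is an integer. Hence
$$\sigma_j(x)=0\quad\text{or}\quad\sigma_j(x)\ge1/\Delta\qquad\text{for all }x\in X.\tag{4}$$

Now put $y'_j=\min\{y_j,\Delta T\}$ and $g=\sum_jy'_j\alpha_j$, so that $\|g\|_\infty\le m\Delta T$. An optimal solution for $c$ satisfies $\sigma_j=0$ whenever $y_j>0$. It is therefore optimal for $g$, and
$$R_g(x)=\sum_jy'_j\sigma_j(x)\qquad(x\in X).$$
If $\sigma_j(x)>0$ for some $j$ with $y_j>\Delta T$, then (4) shows that $R_c(x)\ge R_g(x)\ge T$. Otherwise $R_c(x)=R_g(x)$. So $g$ satisfies (3).

In case (a), $\mathcal N=\{0\}$ and all $\alpha_j$ are non-negative, and we take $h=g$. In case (b) we take $h_i=g_i+m\Delta T$, which changes no regret.

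For a maximization problem, write the facets as $\alpha_j\cdot x\le\beta_j$ and use $\sigma_j(x)=\beta_j-\alpha_j\cdot x$. The rest is unchanged. □

The next result needs no polyhedral assumption.

**Proposition 3** *Let $\mathcal P$ be polynomial-time solvable. If one of* MIN-MAX $\mathcal P$, MIN-MAX REGRET $\mathcal P$ *and* BUDGET $\mathcal P$ *has a pseudo-polynomial algorithm, then all three do.*

**Proof:** Let $K=m\,c_{max}$. An algorithm for BUDGET $\mathcal P$ solves the other two problems: for each $V\in\{0,\dots,K\}$, try the budgets $B_s=V$, or $B_s=val_s^*\pm V$.

For the converse, consider integers $0\le b_s\le K$. Put $\Lambda=K(K+1)$ and $\mu_s=\lfloor\Lambda/(b_s+1)\rfloor+1$. Then $\mu_s(b_s+1)>\Lambda$, while $\mu_sb_s\le\Lambda-\frac{\Lambda}{b_s+1}+b_s\le\Lambda$. So, for every integer $z$,
$$z\le b_s\iff\mu_sz\le\Lambda.\tag{5}$$
Multiplying scenario $s$ by $\mu_s$ multiplies its values and regrets by $\mu_s$, and leaves all coefficients polynomial in $K$.

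Since the values $val_s^*$ can be computed, the budget constraints can be written $R(x,s)\le b_s$. A negative $b_s$ means infeasibility, and a value above $K$ can be replaced by $K$. By (5), one regret instance with multiplied scenarios solves the budget problem. The same argument applies to a min-max instance and the constraints $val(x,s)\le B_s$.

For a max-min instance, we may assume that $1\le B_s\le K$. Indeed, a larger budget is infeasible, and a vacuous constraint can be replaced by a copy of a non-vacuous one (if there is none, any solution will do). With $b_s=B_s-1$, the constraints become $\min_s\mu_s\,val(x,s)>\Lambda$. □

We can now prove the main result.

**Theorem 2** *Let $\mathcal P\in\mathcal C$ be polynomial-time solvable with small facets. The following are equivalent:*

1. MIN-MAX $\mathcal P$ *has a pseudo-polynomial algorithm;*
2. MIN-MAX $\mathcal P$ *has an fptas;*
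3. MIN-MAX REGRET $\mathcal P$ *has a pseudo-polynomial algorithm;*
4. MIN-MAX REGRET $\mathcal P$ *has an fptas.*

*If the algorithm in 3 takes time $r(|I|,c_{max})$, with $r$ non-decreasing, the fptas in 4 consists of a polynomial-time preprocessing and one call taking time at most $r(|I|,12kmt\Delta/\varepsilon)$.*

**Proof:** An fptas run with $\varepsilon=1/(m\,c_{max}+1)$ is exact, so 2 implies 1 and 4 implies 3. Theorem 1 shows that 1 implies 2, and Proposition 3 shows that 1 and 3 are equivalent. It remains to prove that 3 implies 4.

As in [2, Proposition 4], let $x^0$ be optimal for $\sum_sc^s$, and let $U=R_{max}(x^0)$. Let $x^*$ be optimal for the regret instance $I$. Since $x^0$ minimizes the sum of the regrets,
$$opt(I)\le U\le\sum_sR(x^0,s)\le\sum_sR(x^*,s)\le k\cdot opt(I).\tag{6}$$
If $U=0$, return $x^0$. Otherwise put $T=3U$ and $\delta=\varepsilon U/(2kt)$. Apply Proposition 2 to each $c^s$ to get $h^s$. Let $\bar I$ be the instance with scenarios $\bar h^s=\lfloor h^s/\delta\rfloor$. Its coefficients are non-negative integers at most $2m\Delta T/\delta=12kmt\Delta/\varepsilon$. Return an optimal solution $\bar x$ of $\bar I$.

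Since $R(x^*,s)<T$, equality (3) gives $R_{h^s}(x^*)=R(x^*,s)$. By (1), $\delta\, opt(\bar I)\le opt(I)+t\delta$. Using (1) again, and then (6), we get for every $s$
$$R_{h^s}(\bar x)\le\delta\, opt(\bar I)+t\delta\le opt(I)+\frac{\varepsilon U}{k}\le(1+\varepsilon)\,opt(I)<T.$$
Thus (3) gives $R(\bar x,s)=R_{h^s}(\bar x)\le(1+\varepsilon)\,opt(I)$. □

Using a different threshold in each scenario gives a stronger conclusion.

**Corollary 1** *Let $k$ be constant, and suppose that the hypotheses and the equivalent conditions of Theorem 2 hold. In time polynomial in the encoding length and $1/\varepsilon$, one can compute a set $X_\varepsilon\subseteq X$ with the following property: for every $x\in X$, some $x'\in X_\varepsilon$ satisfies $R(x',s)\le(1+\varepsilon)R(x,s)$ for all $s$.*

**Proof:** Enumerate the vectors $(T_1,\dots,T_k)$ of powers of two between $1$ and $4(m\,c_{max}+1)$. For each, apply Proposition 2 to $(c^s,T_s)$ to get $h^s$, and round it with $\delta_s=\varepsilon T_s/(4t)$. The resulting vectors $\bar h^s$ have entries at most $8mt\Delta/\varepsilon$. Solve BUDGET $\mathcal P$ for these scenarios and all integer budgets between $0$ and $8mt^2\Delta/\varepsilon$, and collect the solutions. By Proposition 3 this takes polynomial time.

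Given $x$, take $T_s=1$ if $R(x,s)=0$, and otherwise take $2R(x,s)\le T_s<4R(x,s)$. The budgets $B_s=\bar h^s\cdot x$ yield a solution $x'$ at least as good as $x$ for every $\bar h^s$. The rounding error of every solution lies in $[0,t\delta_s]$, so
$$R_{h^s}(x')\le R_{h^s}(x)+t\delta_s=R(x,s)+\varepsilon T_s/4<T_s.$$
By (3), $R(x',s)\le R(x,s)+\varepsilon T_s/4$. This proves the claim if $R(x,s)>0$. Otherwise $R(x',s)=0$ by integrality. □

Under the same hypotheses, we thus get an fptas for every non-decreasing, positively homogeneous and polynomial-time computable function of the regrets. Examples are the maximum weighted regret and ordered weighted averages of regrets.

**Corollary 2** *Let $\mathcal P$ be polynomial-time solvable with small facets.*

*(i) If* EXACT $\mathcal P$ *has a pseudo-polynomial algorithm, then the conditions of Theorem 2 hold for every constant $k$. If this algorithm is randomized with bounded error, we obtain randomized fptas's.*

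*(ii) Suppose that the solutions of each instance have equal size. If* MIN-MAX $\mathcal P$ *or* MIN-MAX REGRET $\mathcal P$ *has an fptas for some constant $k\ge2$, then* EXACT $\mathcal P$ *has a pseudo-polynomial algorithm. Both versions then have an fptas for every constant $k$.*

**Proof:** (i) As in [18], let $w=\sum_s(m\,c_{max}+1)^{s-1}c^s$. The number $w\cdot x$ determines all the values $val(x,s)$, so trying every target solves BUDGET $\mathcal P$. Now apply Proposition 3. All our reductions make polynomially many calls, so repetition controls the error of a randomized algorithm.

(ii) BUDGET $\mathcal P$ is pseudo-polynomial for $k$ scenarios, and hence for two. Let $t$ be the common size and $W=\max_iw_i$. The scenarios $w$ and $W\mathbf 1-w$, with budgets $v$ and $tW-v$, express $w\cdot x=v$. □

The bound on the facet coefficients cannot be relaxed. Below, ETH denotes the Exponential Time Hypothesis [11].

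**Theorem 3** *Let $\Delta:\mathbb N\to\mathbb N$ be computable in time polynomial in its argument, with $\log\Delta(m)/\log m\to\infty$. There is a polynomial-time solvable minimization problem $\mathcal P_\Delta\in\mathcal C$ such that:*

1. *in each instance, all solutions have the same size and $\mathrm{conv}(X)$ has a $\Delta(m)$-description;*
2. *for every constant $k$,* MIN-MAX $\mathcal P_\Delta$ *has an fptas and* MIN-MAX REGRET $\mathcal P_\Delta$ *has a pseudo-polynomial algorithm;*
3. MIN-MAX REGRET $\mathcal P_\Delta$ *has no fptas for two scenarios, unless ETH fails. For $\Delta(m)=4^m$, it has none unless $P=NP$.*

**Proof:** See Appendix B. □

### 3.3 General remarks

The weight reduction of Frank and Tardos [9] preserves the order of all solutions, but its output may be exponentially large. Proposition 2 preserves only the regrets below $T$, and in exchange its output is linear in $T$. For shortest paths, reduced costs play the same role in [2, Proposition 6].

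When solutions have equal size, [1] and [2, Proposition 5] reduce the regret version to a min-max version with negative coefficients. Theorem 3 shows that an fptas for non-negative coefficients need not extend to such instances, even for a polynomial problem. The difficulty is also visible in algebraic algorithms that discard terms of high degree, because a discarded term may later be multiplied by one of very negative degree. Theorem 2 avoids negative coefficients altogether.

## 4 Applications

Throughout this section $k$ is constant.

### 4.1 Arborescence and Spanning Tree

Barahona and Pulleyblank [4] gave deterministic pseudo-polynomial algorithms for the exact versions of arborescence, spanning tree and planar perfect matching. (Search reduces to decision, since an element can be forbidden by giving it weight $v+1$.) These problems are polynomial and have small facets, so Corollary 2 applies.

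**Corollary 3** MIN-MAX REGRET ARBORESCENCE *has an fptas. For arborescences, spanning trees and planar perfect matchings, the set $X_\varepsilon$ of Corollary 1 can be computed in fully polynomial time.*

For the last two problems, the existence of an fptas for $R_{max}$ is stated in [2, Corollaries 5 and 7].

### 4.2 Minimum Weighted Perfect Matching in general graphs

EXACT MATCHING [17] asks whether a graph with red and blue edges has a perfect matching with a prescribed number of red edges. It has a randomized polynomial-time algorithm [16].

**Corollary 4** MIN-MAX REGRET WEIGHTED PERFECT MATCHING *has a randomized fptas in general graphs. For each constant $k\ge2$, the regret version has a deterministic fptas if and only if* EXACT MATCHING *is in $P$, and the same holds for the min-max version.*

**Proof:** The problem is polynomial and has small facets. Its exact version contains EXACT MATCHING as the case of 0-1 weights. Conversely, replace each edge of weight $w_e$ by a path with $2w_e+1$ edges. Color red $w_e$ of the edges in odd positions, and color all other edges blue. This standard reduction is pseudo-polynomial and turns weight into number of red edges. Now apply Corollary 2. □

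The reduction preserves bipartiteness. The polynomial algorithm for bipartite EXACT MATCHING announced in the preprint [7] would therefore make the scheme deterministic for the assignment problem. None of our results relies on it.

### 4.3 Linear Matroid Parity

Consider a matrix of full row rank whose columns are grouped into $m$ pairs, called *lines*. A *parity base* is a set of lines whose columns form a basis. LINEAR MATROID PARITY asks for a parity base of minimum weight, and is polynomial-time solvable [12]. It contains the problem of finding a minimum weight common base of two linear matroids over the same field.

We do not know whether this problem has small facets. We can nevertheless apply Proposition 2 to an auxiliary matching problem.

**Theorem 4** *Over a fixed finite field, and for constant $k$,* MIN-MAX REGRET LINEAR MATROID PARITY *has a randomized fptas.*

**Proof:** Compute $U$ as in (6); we may assume that $U>0$. Round all scenarios with unit $\varepsilon U/(2kt)$. By (1), an optimal solution of the rounded instance is $(1+\varepsilon)$-approximate, and its rounded regret is at most $V=\lceil2kt/\varepsilon\rceil+t$. So, as in [2, Theorem 2], it suffices to solve an instance with $opt(I)\le V$ in time polynomial in its encoding length and $V$. Its coefficients may still be exponentially large.

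Let $w=\sum_sc^s$ and $X'=\{x\in X:R_w(x)\le kV\}$. We have $\sum_sR(x,s)=R_w(x)+D$, where $D=\min_x\sum_sR(x,s)$ lies in $[0,kV]$. Thus $X'$ contains every optimal solution, and all regrets of members of $X'$ lie in $\{0,\dots,2kV\}$.

*Isolating $X'$.* Take the matrix $\Phi(\tau)$, the graph $\Gamma$ and the edge weights $\tilde w$ given for $w$ by Proposition 4 (Appendix A). Apply Proposition 2 to maximum weight perfect matching in $\Gamma$, with weights $\tilde w$ and $T=kV+1$. Round the result with $\delta=1/(3\nu)$, where $\nu$ is the size of a perfect matching. This gives polynomially bounded integer weights $\bar h$.

By (1) and (3), a perfect matching $M$ satisfies $\delta R_{\bar h}(M)\le kV+\frac13$ if $R_{\tilde w}(M)\le kV$, and $\delta R_{\bar h}(M)\ge kV+\frac23$ otherwise. Hence
$$R_{\tilde w}(M)\le kV\iff\bar h(M)\ge\eta,\qquad\text{where }\eta=val^*(\bar h)-(kV+\tfrac12)/\delta.$$

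Multiply the two entries of $\Phi$ corresponding to each edge $e$ by $y^{\bar h_e}$. Keep the terms of the Pfaffian of degree at least $\eta$ in $y$, and then set $y=1$. All matchings that contribute to a monomial $\tau^{\mathbf 1-x}$ have the same $\tilde w$-weight $w\cdot(\mathbf 1-x)$. They are therefore all kept or all discarded, and cancellations are preserved. By the two parts of Proposition 4, the result is
$$G(\tau)=\sum_{x\in X'}\gamma_x\tau^{\mathbf 1-x}.$$

*Separating the regret vectors.* Let $q=2kV+1$. Replace $\tau_\ell$ by $\tau_\ell\prod_sz_s^{\,c^s_\ell\bmod q}$, and work modulo the relations $z_s^q=1$. In the term of $x$, the exponent of $z_s$ is congruent to $c^s\cdot\mathbf 1-val^*_s-R(x,s)$ modulo $q$. For $x\in X'$, it determines $R(x,s)$. The coefficients of the monomials in $z$ are thus polynomials $G_\rho(\tau)$, indexed by $\rho\in\{0,\dots,2kV\}^k$. The terms of $G_\rho$ correspond to the members of $X'$ with regret vector $\rho$.

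Pfaffians can be computed with polynomially many ring operations and no divisions [15]. The degree in $y$ and the number of monomials in $z$ are polynomially bounded. So each $G_\rho$ can be evaluated in polynomial time over an extension field with $\Theta(m)$, and at least $2m$, elements. As $G_\rho$ has degree at most $m$, repeated random evaluation tests whether it is zero, with exponentially small error, by the Schwartz–Zippel lemma.

Choose a non-zero $G_\rho$ minimizing $\max_s\rho_s$. Go through its variables, setting each to zero if the polynomial stays non-zero. Every remaining variable then divides every remaining monomial. By multilinearity exactly one monomial is left, and it gives an optimal parity base. □

### 4.4 Knapsack

**Corollary 5** MAX-MIN KNAPSACK *with $n$ items has an fptas using $O(n^{k+1}/\varepsilon^k)$ arithmetic operations.*

**Proof:** The proof of Theorem 1 uses only $\min\{\omega,W\}$, together with an optimal solution when $\omega<W$. The dynamic program of [2, Proposition 9] stores the least weight for each profit vector. With accumulated profits capped at $W$, it supplies this information in $O(nW^k)$ operations. The three phases then take $O(n\log n)$, $O(n^{k+1})$ and $O(n^{k+1}/\varepsilon^k)$ operations. □

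This removes the term $n^{k+1}\log\log(n\,c_{max})$ from [2, Corollary 8].

## 5 Conclusions

For polynomial problems with small facets, an ordinary pseudo-polynomial algorithm for the min-max version yields an fptas for the min-max regret version. Under ETH, the polynomial bound on the facet coefficients cannot be relaxed in this statement. Our general preprocessing relies on the ellipsoid method, so faster implementations based on combinatorial dual solutions are worth seeking. A deterministic fptas for perfect matching in general graphs requires a polynomial algorithm for EXACT MATCHING.

## A Pfaffians and linear matroid parity

The *support graph* of a skew-symmetric matrix has an edge for each non-zero entry above the diagonal. The Pfaffian is a signed sum, over the perfect matchings of this graph, of the products of the corresponding entries. We write $\tau^{\mathbf 1-x}=\prod_{\ell:x_\ell=0}\tau_\ell$.

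**Proposition 4 (Iwata and Kobayashi [12])** *Let $X\ne\emptyset$ be the set of parity bases of a matrix over a fixed finite field, and let $w\in\mathbb N^m$. One can compute in polynomial time a skew-symmetric matrix $\Phi(\tau)$ with the following properties. Above the diagonal it has one entry $\pm\tau_\ell$ for each line $\ell$, and all its other entries there are field elements. Moreover:*

1. *$\mathrm{Pf}\,\Phi(\tau)=\sum_{x\in X}\gamma_x\tau^{\mathbf 1-x}$, with all $\gamma_x\neq0$.*
2. *In the support graph $\Gamma$, let $\tilde w$ give weight $w_\ell$ to the edge of $\tau_\ell$ and weight $0$ to all other edges. Then the maximum weight of a perfect matching equals $\max_{x\in X}w\cdot(\mathbf 1-x)$.*

The matrix is $\Phi^*_A(\theta)$ of [12, Section 6], taken at $\theta=1$ and built from the final state of their algorithm. Part 1 comes from the proofs of their Lemma 2.1 and Claim 6.2, whose transformations multiply the Pfaffian by a non-zero constant. Part 2 is established in the proof of their Theorem 6.1, by means of a dual solution of the matching problem.

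## B Proof of Theorem 3

The construction deletes pairwise non-adjacent vertices from a polytope, which keeps linear optimization easy (compare [3]). The pseudo-polynomial algorithm uses the cut-and-paste argument familiar from the communication complexity of equality.

**The problem.** An instance consists of a graph $H$ on an even number $n\ge2$ of vertices, and an integer $m\ge4n$, written in unary, with $\Delta(m)\ge2^{5n}$. For $u\in\{0,1\}^n$, put $\langle u\rangle=\sum_i2^{n-i}u_i$ and $|u|=\sum_iu_i$. Let $Z$ be the set of vectors $z$ with $|z|=n/2$ that are *not* incidence vectors of stable sets of $H$. Define
$$Y_*=\{(u,v)\in\{0,1\}^{2n}:\langle u\rangle\ge\langle v\rangle\},\qquad Y=Y_*\setminus\{(z,z):z\in Z\},$$
$$X=\{(u,v,\mathbf 1-u,\mathbf 1-v,0,\dots,0):(u,v)\in Y\}\subseteq\{0,1\}^m.$$
All solutions have size $2n$. Up to an additive constant, cost vectors in $\mathbb N^m$ give exactly the integer linear functions on $Y$, with arbitrary signs. We therefore work with $Y$.

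**Linear optimization.** Put $Y_z=Y_*\setminus\{(z,z)\}$. For any real linear function $f$, we find a set $Y'\supseteq Y$, equal to $Y_*$ or to some $Y_z$, on which $f$ has the same minimum as on $Y$.

Let $z$ minimize $f(u,u)$ over $\{0,1\}^n$. If $z\notin Z$, take $Y'=Y_*$. If $z\in Z$, take $Y'=Y_z$. In the latter case, the minimum of $f(u,u)$ over $u\ne z$ is attained at a vector $z'$ differing from $z$ in one coordinate. Then $|z'|\ne n/2$, so $(z',z')\in Y$. In both cases a best diagonal point of $Y'$ lies in $Y$. All off-diagonal points of $Y'$ lie in $Y$ too, so the two minima agree.

The set $Y'$ is the set of label sequences of the source–sink paths in a layered digraph. This digraph reads $(u_1,v_1),\dots,(u_n,v_n)$ and records one of three states for the prefixes read so far:

- both equal the prefix of $z$;
- they are equal, but differ from the prefix of $z$;
- the prefix of $u$ is larger.

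Merge the accepted final states into a sink, and delete the nodes that lie on no source–sink path. At most $3n$ nodes remain besides the source.

Accepting only the third state gives a digraph for the off-diagonal points. A shortest path in it, compared with the best diagonal point found above, solves $\mathcal P_\Delta$ in polynomial time.

**Part 1.** Fix $f$ and the digraph of the corresponding set $Y'$. Consider the cone of pairs $(a,\pi)$, where $a\in\mathbb R^{2n}$ and $\pi$ is a node potential that is zero at the source, defined by
$$\pi(\mathrm{head}(e))-\pi(\mathrm{tail}(e))\le a_iu_i+a_{n+i}v_i$$
for each arc $e$ in layer $i$ with label $(u_i,v_i)$. Summing along paths shows that each member of the cone gives an inequality $a\cdot(u,v)\ge\pi(\mathrm{sink})$ that is valid for $Y'$, and hence for $Y$.

There are at most $5n$ variables. Each constraint has at most four non-zero coefficients, all $\pm1$. By Hadamard's inequality, all subdeterminants have absolute value at most $2^{5n}$. Intersecting the cone with each orthant and applying Cramer's rule to the extreme rays, we see that it is generated by integer vectors with entries of absolute value at most $2^{5n}$.

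The pair consisting of $f$ and its shortest-path distances lies in the cone, and has $\pi(\mathrm{sink})=\min_Yf$. So the inequality $f(u,v)\ge\min_Yf$ is a non-negative combination of valid integer inequalities with coefficients bounded by $2^{5n}$. Since $f$ is arbitrary, these inequalities describe $\mathrm{conv}(Y)$. Adding the equations for the other coordinates gives a $\Delta(m)$-description of $\mathrm{conv}(X)$.

**Part 2.** The vector of scenario values of $(u,v)$ has the form $d+Au+Bv$. Here $A$ and $B$ are integer $k\times n$ matrices with entries of absolute value at most $c_{max}$. For constant $k$, we list all attainable value vectors, with a solution for each, in pseudo-polynomial time.

For off-diagonal points, this is dynamic programming over the layered digraph and the partial sums. For diagonal points, run a dynamic program over $u_1,\dots,u_n$ that keeps up to two distinct prefixes for each partial value of $(Au,Bu)$. It finds every attainable pair $(Au,Bu)$, with two preimages if there are at least two.

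- If a pair has a single preimage $u$, test directly whether $u\in Z$.
- If it has two preimages $u,u'$, say with $\langle u\rangle>\langle u'\rangle$, then $(u,u')\in Y$. Since $Bu'=Bu$, this solution has the same value vector as every diagonal point associated with the pair. That vector is thus already listed.

The list solves both the min-max and the regret version. Theorem 1 gives an fptas for the former.

**Part 3.** Choose two scenarios that equal, up to additive constants,
$$f_1(u,v)=n(\langle u\rangle-\langle v\rangle)+|u|,\qquad f_2(u,v)=n(\langle u\rangle-\langle v\rangle)+n-|u|.$$
Their coefficients have $O(n)$ bits. Both functions are non-negative on $Y$, and they vanish at $(\mathbf 0,\mathbf 0)$ and $(\mathbf 1,\mathbf 1)$ respectively. So they are the two regrets.

We have $\max\{f_1,f_2\}\ge n/2$, with equality exactly when $u=v$ and $|u|=n/2$. The optimal regret is therefore $n/2$ if $H$ has a stable set of size $n/2$, and at least $n/2+1$ otherwise. An fptas with $\varepsilon=1/n$ distinguishes these cases in time $m^{O(1)}$.

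The general stable set problem reduces to target size $n/2$ by adding isolated or universal vertices, which at most doubles the number of vertices. This problem is thus *NP*-hard, and under ETH it cannot be solved in time $O(2^{\gamma n})$ for every $\gamma>0$ [11].

For $\Delta(m)=4^m$ we may take $m=4n$, so an fptas implies $P=NP$. For general $\Delta$, fix a rational $\gamma>0$ and take $m=2^{\lceil\gamma n\rceil}$. For all large $n$, we have $m\ge4n$ and $\Delta(m)\ge m^{5/\gamma}\ge2^{5n}$, so the instance is admissible. An fptas then solves the stable set problem in time $2^{O(\gamma n)}$, where the constant in the exponent does not depend on $\gamma$. As $\gamma$ is arbitrary, this contradicts ETH. □
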